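\documentclass[a4paper]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Srev}{\Sigma_{\mathrm{rev}}}
\newcommand{\Ssm}{\Sigma_{\mathrm{rev}}^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Estimation of the invariant density for diffusion processes observed without a common clock: impact of unknown time offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the invariant density $\pi$ of a diffusion in dimension $d\ge3$ when each component is recorded with its own unknown time offset. The records have length $T$ and are continuous or sampled on a grid. The offsets may be as large as $T/\log^2T$, and the driving noises may be uncorrelated. For reversible diffusions whose potential and diffusion matrix have anisotropic H\"older smoothness, we find the exact pointwise minimax rate. It is obtained by replacing $T$ with $T/\log T$ in the rates of Amorino and Gloter for synchronous data, both in the continuous and in the intermediate regime. The estimator realigns the records so that they look as reversible as possible. It attains this rate although the offsets themselves need not be identifiable. Without reversibility, a shift of a single sampling step can make $\pi$ non-identifiable.

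\medskip\noindent
Non-parametric estimation, stationary measure, unknown delay, reversible diffusion, minimax rate, anisotropic density estimation, asynchronous framework.
\end{abstract}

\section{Introduction}
Let $X=(X_t)_{t\in\R}$ be the stationary solution of
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+a(X_t)\,dW_t
\end{equation}
in dimension $d\ge3$, and let $\pi$ be its invariant density. We ask how well $\pi$ can be estimated when every component is recorded against its own clock and the settings of the clocks are unknown. Fix a step $\Delta\in[0,1]$. Put $\T=\Delta\mathbb Z$ if $\Delta>0$ and $\T=\R$ if $\Delta=0$. The data are
\begin{equation}\label{eq:data}
Y^l_t=X^l_{t+\theta_l},\qquad t\in\T\cap[0,T],\quad l=1,\dots,d,
\end{equation}
where the vector of offsets $\theta\in\mathcal O:=(\T\cap[-\Theta,\Theta])^d$ is unknown. For $\Delta>0$, this is a table whose columns have slipped against each other by unknown numbers of rows. We let $T\to\infty$, and $\Delta$ and $\Theta$ may depend on $T$.

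Kernel estimation of $\pi$ from a continuous record is studied in \cite{DR,Strauch} for reversible diffusions with unit diffusion matrix, and in \cite{AGcont} for the model \eqref{eq:model}. Our question comes from the work of Amorino and Gloter \cite{AG} on discrete and asynchronous data. They show that pairing values observed up to $\Delta'$ apart adds at most $C\sqrt{\Delta'}$ to the bias. Accordingly, they require $\Delta'$ to be smaller than the mean squared error they aim for, which is a negative power of $T$. In \eqref{eq:data} the part of $\Delta'$ is played by $\max_{k,l}|\theta_k-\theta_l|$, which is neither small nor known.

A natural first step would be to estimate $\theta$. The closest result is due to Hoffmann, Rosenbaum and Yoshida \cite{HRY}. They estimate the lag between two semimartingales on the event that the aligned components have non-zero quadratic covariation. This excludes the basic case $a=\mathbb I_d$. Delays acting through the drift have been estimated in parametric models \cite{KK}. In our setting no estimator of $\theta$ can be uniformly consistent, because the law of the data does not depend on $\theta$ when the components are independent. One has to show instead that \emph{every} alignment compatible with the data gives nearly the right density. To our knowledge, estimation of $\pi$ in the model \eqref{eq:data} has not been considered before.

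Let $\beta_1\le\dots\le\beta_d$ be the smoothness of $\pi$ in the $d$ directions, and set
\[
\frac d{\bar\beta}=\sum_{l=1}^d\frac1{\beta_l},\qquad
\frac{d-2}{\bar\beta_3}=\sum_{l=3}^d\frac1{\beta_l},\qquad
\iota=1_{\{\beta_2<\beta_3\}}.
\]
Our main result concerns a class $\Ssm$ of reversible diffusions. If $\max(1,\Delta T^\kappa)\le\Theta\le T/\log^2T$ for some $\kappa>0$, then
\[
\inf_{\tilde\pi}\ \sup_{(a,b)\in\Ssm,\ \theta\in\mathcal O}\E\big[|\tilde\pi(x)-\pi(x)|^2\big]\asymp
\Big(\frac{(\log T)^{1+\iota}}T\Big)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}
+\Big(\frac{\Delta\log T}T\Big)^{\frac{2\bar\beta}{2\bar\beta+d}}.
\]
Compared with the synchronous rates of \cite{AG}, losing the common clock costs one logarithm, and this cost cannot be avoided. If the coefficients are only Lipschitz, as in \cite{AG}, our upper bound is larger by a factor $\log^2T$. We also construct two non-reversible Ornstein--Uhlenbeck processes that produce data with the same law, while their invariant densities differ by order $\Delta$.

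The method rests on a symmetry. For a reversible process, the law of $(X^1_{s_1},\dots,X^d_{s_d})$ is an even function of $s$, so the true alignment is a centre of symmetry. Estimating a centre by minimising an asymmetry is a classical idea \cite{SN}. The difficulty here is that there can be many approximate centres. A second centre makes the law nearly periodic along the line joining the two, and we use analyticity in the lag to show that it is then nearly equal at the two centres. To lose nothing in this step, we need analytic bounds that reflect the smoothness of $\pi$ and are uniform in $s$. We obtain them by treating translations and complex times as small $L^\infty$ perturbations of the coefficients. The stability of heat kernel bounds under such perturbations goes back to Auscher \cite{Auscher} (see also \cite{DO}), and we prove the version we need.

Section \ref{s:model} lists the assumptions and Section \ref{s:known} recalls the rates available with a common clock. Section \ref{s:main} defines the estimator and states the results. They are proved in Sections \ref{s:upper} and \ref{s:lower}, and two technical lemmas are proved in the appendix.

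\section{Model Assumptions}\label{s:model}
Write $\tilde a=aa^T$. The first two assumptions are those of \cite{AG}.

\medskip\noindent
\textbf{A1}: \textit{$a$ and $b$ are $\mathcal C^1$, with $|a|\le a_0$, $|b|\le b_0$, $|\partial_ia|\le a_1$, $|\partial_ib|\le b_1$ and $\tilde a\ge a_{\min}^2\mathbb I_d$, where $a_{\min}>0$.}

\medskip\noindent
\textbf{A2 (Drift condition)}: \textit{$\langle y,b(y)\rangle\le-\tilde C|y|$ whenever $|y|\ge\tilde\rho$, where $\tilde C,\tilde\rho>0$.}

\medskip\noindent
\textbf{A3 (Reversibility)}: \textit{$(X_t)_{t\in\R}$ and $(X_{-t})_{t\in\R}$ have the same law.}

\medskip\noindent
Under A3 the transition semigroup $(P_t)$ is self-adjoint on $L^2(\pi)$, with generator $(2\pi)^{-1}\dv(\pi\tilde a\nabla\,\cdot)$. We call $V=-\log\pi$ the potential. Throughout, $d\ge3$ and $2\le\beta_1\le\dots\le\beta_d$. We denote by $\lfloor\beta_l\rfloor$ the largest integer strictly below $\beta_l$.

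\begin{definition}
The class $\mathcal H_d(\beta,\mathcal L)$ consists of the functions $g$ on $\R^d$ such that, for each $l$, $\|\partial_l^kg\|_\infty\le\mathcal L_l$ for $0\le k\le\lfloor\beta_l\rfloor$, and
\[
\big\|\partial_l^{\lfloor\beta_l\rfloor}g(\cdot+te_l)-\partial_l^{\lfloor\beta_l\rfloor}g\big\|_\infty\le\mathcal L_l|t|^{\beta_l-\lfloor\beta_l\rfloor},\qquad t\in\R.
\]
\end{definition}

\begin{definition}
Fix all the constants above.
\begin{itemize}
\item $\Sigma$ is the set of pairs $(a,b)$ that satisfy A1--A2 and have $\pi\in\mathcal H_d(\beta,\mathcal L)$.
\item $\Srev$ is the set of pairs in $\Sigma$ that satisfy A3.
\item $\Ssm$ is the set of pairs in $\Srev$ for which the entries of $\tilde a$ lie in $\mathcal H_d(\beta,\mathcal L)$, and $V$ satisfies all the bounds defining $\mathcal H_d(\beta,\mathcal L)$ except the one on $\|V\|_\infty$.
\end{itemize}
\end{definition}

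The class $\Sigma$ is the one used in \cite{AG}. The main example in $\Ssm$ is the Langevin diffusion, with $a=\mathbb I_d$ and $b=-\frac12\nabla V$.

The letters $c,C$ denote positive constants that may vary from line to line. They never depend on $T,\Delta,\Theta,\theta$, or on the pair $(a,b)$ within the class. The same holds for the threshold implicit in the words ``for large $T$''.

We use two standard facts, valid uniformly over $\Sigma$. First, the transition density satisfies
\begin{equation}\label{eq:gauss}
ct^{-d/2}e^{-C|y-z|^2/t}\le p_t(y,z)\le Ct^{-d/2}e^{-c|y-z|^2/t},\qquad 0<t\le1;
\end{equation}
see \cite[Theorem 1.2]{MPZ}. Second, $X$ is exponentially $\beta$-mixing. This follows from the quantitative Harris theorem \cite{HM}, applied with the Lyapunov function $\exp(c\sqrt{1+|y|^2})$ and the minorisation in \eqref{eq:gauss}. We use it in the following form.
\begin{itemize}
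\item[(M)] The joint law of the restrictions of $X$ to $n$ intervals at mutual distance at least $t$ is within $Cne^{-ct}$, in total variation, of the product of their laws.
\end{itemize}

\section{Observations with a common clock}\label{s:known}
Let $K$ be an even Lipschitz kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le\beta_d$. Put $K_{h_l}=h_l^{-1}K(\cdot/h_l)$ and $\K_h(y)=\prod_lK_{h_l}(y_l)$. Taylor's formula, applied in one direction at a time, gives
\begin{equation}\label{eq:bias}
\|\K_h*\pi-\pi\|_\infty\le C\sum_lh_l^{\beta_l}.
\end{equation}
Suppose that $\theta=0$. Then the time average of $\K_h(x-Y_t)$, with a suitable $h$, has mean squared error at most of order
\begin{equation}\label{eq:known}
\Big(\frac{(\log T)^{\iota}}T\Big)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}+\Big(\frac\Delta T\Big)^{\frac{2\bar\beta}{2\bar\beta+d}}
\end{equation}
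over $\Sigma$. This is \cite[Theorem 1]{AGcont} for a continuous record and \cite[Theorems 1 and 2]{AG} for high-frequency sampling. As in \cite{AG}, we speak of the continuous regime when the first term dominates, and of the intermediate regime otherwise. The first term is shown to be optimal in \cite{AGcont}, and the one-dimensional version of the second in \cite{AGmall}. We use \eqref{eq:known} only for comparison.

\section{Observations with unknown offsets}\label{s:main}
\subsection{Construction of the estimator}
Define the rate $\eps=\max(\eps_{\mathrm I},\eps_{\mathrm{II}})$ by
\[
\eps_{\mathrm I}=\Big(\frac{(\log T)^{1+\iota}}T\Big)^{\frac{\bar\beta_3}{2\bar\beta_3+d-2}},\qquad
\eps_{\mathrm{II}}=\Big(\frac{\Delta\log T}T\Big)^{\frac{\bar\beta}{2\bar\beta+d}}.
\]
For large $T$ we have $T^{-1/2}\le\eps\le T^{-c}$. Let $J$ be the largest integer with $2^J\eps\le1$. For $0\le j\le J$ set
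\[
h^{(j)}_l=(2^j\eps)^{1/\beta_l},\qquad \eta_j=2^{-\gamma j}\eps,\qquad\text{where }\gamma=\frac{d-2}{4\bar\beta_3}.
\]
We split the finest kernel into scales, $\K_{h^{(0)}}=\sum_{j=0}^J\D_j$, with $\D_j=\K_{h^{(j)}}-\K_{h^{(j+1)}}$ for $j<J$ and $\D_J=\K_{h^{(J)}}$.

Let $\nu$ be Lebesgue measure if $\Delta=0$, and $\Delta$ times counting measure on $\T$ otherwise. Let $I=[T/3,2T/3]$. For $s\in\T^d$ with $|s|_\infty\le T/3$, define
\[
\hat F_j(x,s)=\frac1{\nu(I)}\int_I\D_j\big(x_1-Y^1_{t-s_1},\dots,x_d-Y^d_{t-s_d}\big)\,\nu(dt).
\]
The corresponding population quantity is
\[
F_j(x,s)=\E\big[\D_j(x_1-X^1_{s_1},\dots,x_d-X^d_{s_d})\big],\qquad s\in\R^d.
\]
Under A3 the function $F_j(x,\cdot)$ is even, and $\E[\hat F_j(x,s)]=F_j(x,s-\theta)$.

Fix a compact set $\mathcal X\subset\R^d$, which may be a single point. We measure the asymmetry about $\vartheta\in\mathcal O$ by
\[
\Gamma(\vartheta)=\max_{0\le j\le J}\ \sup_{x\in\mathcal X}\ \sup_{s\in\T^d,\,|s|_\infty\le T/4}\ \frac{|\hat F_j(x,\vartheta+s)-\hat F_j(x,\vartheta-s)|}{\eta_j}.
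\]
The function $\Gamma$ is continuous on the compact set $\mathcal O$. Let $\hat\theta$ be a measurable minimiser, and put
\[
\hat\pi(x)=\sum_{j=0}^J\hat F_j(x,\hat\theta).
\]
This is the usual kernel estimator with bandwidth $h^{(0)}$, computed from the realigned records.

\subsection{Main results}
The first proposition controls the stochastic error at all lags simultaneously.

\begin{proposition}\label{p:noise}
Let $Z$ be the supremum of $|\hat F_j(x,s)-\E\hat F_j(x,s)|/\eta_j$ over $j\le J$, $x\in\mathcal X$ and $s\in\T^d$ with $|s|_\infty\le T/3$. Then $\E[Z^2]\le C$ for large $T$, uniformly over $\Sigma$ and $\theta$.
\end{proposition}

The second takes the place of a bound on the asynchronicity bias. It does not require the lags to be small.

\begin{proposition}\label{p:lag}
There is $\delta_1\in(0,1)$ such that, for all $x,s\in\R^d$ and $j\le J$, the function $g(r)=F_j(x,rs)$ satisfies
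\begin{equation}\label{eq:analytic}
|g^{(k)}(r)|\le k!\,M\,(\delta_1r)^{-k},\qquad r>0,\ k\ge1.
\end{equation}
Here $M=C2^j\eps$ if $(a,b)\in\Ssm$, and $M=T^C$ if $(a,b)\in\Srev$.
\end{proposition}

Together they give the upper bounds, which hold even for the uniform loss on $\mathcal X$.

\begin{theorem}[Upper bounds]\label{t:upper}
For large $T$, all $\Delta\in[0,1]$ and all $\Theta\le T/\log^2T$, the following hold.
\begin{itemize}
\item If $(a,b)\in\Ssm$ and $\theta\in\mathcal O$, then $\E\big[\sup_{x\in\mathcal X}|\hat\pi(x)-\pi(x)|^2\big]\le C\eps^2$.
\item If $(a,b)\in\Srev$ and $\theta\in\mathcal O$, then $\E\big[\sup_{x\in\mathcal X}|\hat\pi(x)-\pi(x)|^2\big]\le C\eps^2\log^2T$.
\end{itemize}
\end{theorem}

An additional logarithm is expected for a uniform loss. The next theorem shows that here it is already needed at a single point and with known smoothness. As in \cite{AGcont}, some restriction on the constants is necessary, since the class could otherwise be empty.

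\begin{theorem}[Lower bound]\label{t:lower}
Suppose that $a_{\min}<1<a_0$, $a_1>0$, $\tilde C\le1/4$ and $\tilde\rho\ge1$, and that $b_0,b_1,\mathcal L_1,\dots,\mathcal L_d$ are large enough in terms of $d$ and $\beta$. Fix $x\in\R^d$ and $\kappa\in(0,1)$. For large $T$, all $\Delta\in[0,1]$ and all $\Theta\ge\max(1,\Delta T^\kappa)$,
\[
\inf_{\tilde\pi}\ \sup_{(a,b)\in\Ssm,\ \theta\in\mathcal O}\E\big[|\tilde\pi(x)-\pi(x)|^2\big]\ge c\,\eps^2,
\]
where the infimum runs over all estimators based on \eqref{eq:data}.
\end{theorem}

The condition on $\Theta$ ensures that there are polynomially many possible alignments. If $\Delta\le T^{-\kappa}$, offsets of size one are therefore as costly as offsets of size $T/\log^2T$. The proof moves only one clock, and in the continuous regime it uses only $a=\mathbb I_d$.

The last result explains the role of reversibility. In it we allow the drift to grow linearly, as in \cite{AGcont}.

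\begin{proposition}\label{p:ident}
Consider diffusions that satisfy A1--A2, with the bound $|b|\le b_0$ required only at the origin.
\begin{enumerate}
\item Under A3, the law of $(Y_t)_{t\in\T}$ determines $\pi$, whatever the unknown $\theta\in\T^d$.
\item For each $\Delta\in(0,1]$ there are two Ornstein--Uhlenbeck processes, with offsets $0$ and $\Delta e_1$ respectively, for which $(Y_t)_{t\in\T}$ has the same law, while $|\pi(0)-\pi'(0)|\ge c\Delta$. Their constants in A1--A2 do not depend on $\Delta$.
\end{enumerate}
\end{proposition}

Over these two models, the minimax risk at the origin is at least $c\Delta^2$ for every $T$. We do not determine the minimax rate for non-reversible diffusions. Nor do we know whether the factor $\log^2T$ is needed over $\Srev$.

\section{Proof of main results, upper bounds}\label{s:upper}
\subsection{Proof of Proposition \ref{p:noise}}
\begin{proof}
Fix $x$, $j$ and a lag $u\in\R^d$, and write $h=h^{(j)}$. Put
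\[
\xi_t=\prod_lK_{h_l}(x_l-X^l_{t+u_l}),\qquad w(t)=\prod_l\big(h_l\vee\sqrt{t\wedge1}\big)^{-1}.
\]

\emph{Step 1: moments.} We claim that, for $t_1\le\dots\le t_k$,
\begin{equation}\label{eq:multi}
\E|\xi_{t_1}\cdots\xi_{t_k}|\le C^k\prod_{i=2}^kw(t_i-t_{i-1}).
\end{equation}
The argument extends the factorisation in \cite[Lemma 2]{AG}. Order the $kd$ instants $t_i+u_l$, and cut them into groups at the gaps longer than $1$. Starting from the last group, condition on the past up to one time unit before the group begins. By \eqref{eq:gauss}, we may replace $X$ within the group by a multiple of Brownian motion, at the cost of a factor $C$ per instant.

The components are then independent, and we integrate each of them backwards in time. The first occurrence of a component in the group contributes at most $C$, whatever the starting point. A later occurrence of component $l$, at time $t_i+u_l$, contributes at most $C\min(h_l^{-1},(t_i-t_{i-1})^{-1/2})$. Each factor of $w$ is at least $1$, so \eqref{eq:multi} follows.

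Let $B=\log^2T$ and $v=\int_{[0,B]}w\,d\nu$. Since $w$ is non-increasing, $v\le\Delta w(0)+\int_0^Bw(t)\,dt$. Splitting the integral at $h_2^2$, $h_3^2$ and $1$ gives
\[
v\le\frac\Delta{\prod_lh_l}+C\,\frac{1+\log(h_3/h_2)}{\prod_{l\ge3}h_l}+B.
\]
Multiply by $\log T/T$. By the definition of $\eps$, the first two terms become at most $C2^{-4\gamma j}\eps^2$. For the third, note that $\eta_j^2\ge\eps^{2+2\gamma}\ge\eps^{-2\gamma}/T\ge\log^3T/T$ for large $T$. Hence
\begin{equation}\label{eq:v}
v\log T/T\le C\eta_j^2.
\end{equation}

\emph{Step 2: concentration.} Cut $I$ into consecutive intervals $I_i$ of length $B$, the last one possibly shorter, and let $S_i=\int_{I_i}\xi_t\,\nu(dt)$. By \eqref{eq:multi},
\[
\E|S_i|^k\le k!\,C^kB\,v^{k-1},\qquad k\ge2.
\]
The variable $S_i$ depends on the restriction of $X$ to $E_i=\bigcup_l(I_i+u_l)$. Each $E_i$ lies within distance $B$ of at most $Cd^2$ others. We can therefore split the indices into a bounded number of classes, in each of which the $E_i$ are at mutual distance at least $B$.

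In each $E_i$, fill in the gaps shorter than $B$. Apply (M) to all the resulting intervals of a class, and also to those of each $E_i$ separately. This shows that the joint law of the $S_i$ in one class is within $CTe^{-cB}$ of the product of their laws. Bernstein's inequality in each class and \eqref{eq:v} now give, for $z\ge1$,
\begin{align*}
\PP\Big(\Big|\frac1{\nu(I)}\int_I(\xi_t-\E\xi_t)\,\nu(dt)\Big|>z\eta_j\Big)
&\le C\exp\Big(-\frac{cTz^2\eta_j^2}{v(1+z\eta_j)}\Big)+CTe^{-cB}\\
&\le CT^{-cz}+CTe^{-c\log^2T}.
\end{align*}
Since $\eta_{j+1}\le\eta_j$, a bound of the same form holds for $\hat F_j(x,s)-\E\hat F_j(x,s)$.

\emph{Step 3: the supremum.} Fix $p$, and take a $T^{-p}$-net of the admissible pairs $(x,s)$ whose cardinality is polynomial in $T$. We always have $Z\le T^C$. A union bound thus shows that the maximum over $j$ and over the net has bounded second moment.

Because $K$ is Lipschitz, moving $(x,s)$ to the net changes $\hat F_j/\eta_j$ by at most $T^C(T^{-p}+\omega)$, with $C$ independent of $p$. Here $\omega$ is the largest increment of a component of $X$ over a time at most $T^{-p}$ within its observation window. The coefficients are bounded, so $\E[\omega^4]\le CT^{1-p}$. Taking $p$ large completes the proof.
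\end{proof}

\subsection{Proof of Proposition \ref{p:lag}}
\begin{proof}
The ordering of the $\beta_l$ is not used here. We relabel the components so that $s_1\le\dots\le s_d$, and put $t_l=s_{l+1}-s_l$. We identify $f_l\in L^1\cap L^\infty(\R)$ with multiplication by $f_l(y_l)$. For $r>0$, the Markov property gives
\begin{equation}\label{eq:chain}
\E\prod_lf_l(X^l_{rs_l})=\int\big(f_1P_{rt_1}f_2\cdots P_{rt_{d-1}}f_d\big)\,\pi\,dy.
\end{equation}
By the spectral theorem, the right-hand side extends holomorphically to $\operatorname{Re}r>0$, where it is bounded by $\prod_l\|f_l\|_\infty$. Cauchy's inequalities give the statement for $\Srev$.

Now let $(a,b)\in\Ssm$. For a complex function $m$ and a complex matrix field $A$, both bounded and measurable, define
\[
L_{m,A}u=\frac1{2m\pi}\dv(\pi A\nabla u)
\]
on the functions $u\in H^1(\pi)$ for which this belongs to $L^2(\pi)$. The following lemma is proved in the appendix.

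\begin{lemma}\label{l:complex}
There is $\delta_0>0$ with the following property. Let $\mathcal U$ be the set of $(m,A)$ with $\|m-1\|_\infty<2\delta_0$ and $\|A-\tilde a\|_\infty<2\delta_0$. For $(m,A)\in\mathcal U$, the operator $L_{m,A}$ generates a semigroup $(Q_t)$ on $L^2(\pi)$. The function
\[
\Phi(m,A;f)=\int\big(Q_{1/2}f_1Q_{t_1}f_2\cdots Q_{t_{d-1}}f_dQ_{1/2}1\big)\,m\pi\,dy
\]
is holomorphic on $\mathcal U$, and $|\Phi(m,A;f)|\le C\prod_l\|f_l\|_1$. The constants are uniform over $\Ssm$ and over $t_1,\dots,t_{d-1}\ge0$.
\end{lemma}

Fix a direction $l$, and set
\[
m_\tau=e^{V-V(\cdot+\tau e_l)},\qquad A_\tau=m_\tau\,\tilde a(\cdot+\tau e_l).
\]
Since $V$ and $\tilde a$ are Lipschitz, we can choose $\delta_1\le1/2$ so that $(m_\tau,rA_\tau)$ lies within $\delta_0$ of $(1,\tilde a)$ for all real $|\tau|\le\delta_1$ and all complex $|r-1|\le\delta_1$.

For real $r$, the process $X_{rt}-\tau e_l$ has invariant density $m_\tau\pi$ and generator $L_{m_\tau,rA_\tau}$. Thus $\Phi(1,r\tilde a;f)$ equals \eqref{eq:chain}, and
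\begin{equation}\label{eq:translate}
\Phi\big(1,r\tilde a;f_1,\dots,f_l(\cdot-\tau),\dots,f_d\big)=\Phi(m_\tau,rA_\tau;f).
\end{equation}
Both sides are holomorphic in $r$, so \eqref{eq:translate} holds on the whole disc $|r-1|\le\delta_1$.

By Cauchy's inequalities, the $k$-th Fr\'echet derivative of $\Phi$ in $(m,A)$ is bounded by $C_k\prod_i\|f_i\|_1$ within distance $\delta_0$ of $(1,\tilde a)$. By the definition of $\Ssm$, the $L^\infty$-valued map $\tau\mapsto(m_\tau,A_\tau)$ has bounded H\"older norm of order $\beta_l$ on $[-\delta_1,\delta_1]$. By the chain rule, \eqref{eq:translate} is therefore a function of $\tau$ whose H\"older norm of order $\beta_l$ is at most $C\prod_i\|f_i\|_1$.

Let $j<J$ and $D=K_{h_l^{(j)}}-K_{h_l^{(j+1)}}$. The moments of $D$ of order $0,\dots,\lfloor\beta_l\rfloor$ vanish. If $h_l^{(j+1)}\le\delta_1$, we integrate \eqref{eq:translate} against $D(\tau)$ and apply Taylor's formula:
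\[
\big|\Phi(1,r\tilde a;f_1,\dots,D*f_l,\dots,f_d)\big|\le C\big(h_l^{(j+1)}\big)^{\beta_l}\prod_i\|f_i\|_1\le C2^j\eps\prod_i\|f_i\|_1.
\]
If $h_l^{(j+1)}>\delta_1$, this bound follows directly from Lemma \ref{l:complex}. Letting $f_l$ run through an approximate identity at $x_l$, we may replace $D*f_l$ by $D(\cdot-x_l)$, and $\|f_l\|_1$ by $1$.

The kernel $\D_j$ is a sum of $d$ tensor products. Each has one factor of the type $D$, and its other factors are bounded in $L^1$. Hence $r\mapsto F_j(x,rs)$ extends holomorphically to $|r-1|\le\delta_1$, where it is bounded by $C2^j\eps$. For $j=J$ the same follows from Lemma \ref{l:complex}, because $2^J\eps>1/2$. This gives \eqref{eq:analytic} at $r=1$. The constants do not depend on $s$, so rescaling $s$ gives it for every $r>0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}
We first show that near-periodicity with period $2$ forces $g(1)$ to be close to $g(0)$.

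\begin{lemma}\label{l:period}
Let $g:[0,\infty)\to\R$ satisfy \eqref{eq:analytic}, and let $k\ge1$. If $|g(i+2)-g(i)|\le\eta$ for all integers $0\le i\le3k/\delta_1$, then
\[
|g(1)-g(0)|\le2^{1-k}M+3k\eta/\delta_1.
\]
\end{lemma}
\begin{proof}
Put $u_i=g(i+1)-g(i)$ and $i_0=\lceil k/\delta_1\rceil$, so that $i_0+k\le3k/\delta_1$. The hypothesis reads $|u_{i+1}+u_i|\le\eta$. Hence $|u_i-(-1)^iu_0|\le3k\eta/\delta_1$ for $i\le i_0+k$. The $k$-th forward difference of $g$ at $i_0$ is
\[
\sum_{i=0}^{k-1}\binom{k-1}i(-1)^{k-1-i}u_{i_0+i},
\]
so its modulus is at least $2^{k-1}(|u_0|-3k\eta/\delta_1)$. Its modulus is also at most $\sup_{r\ge i_0}|g^{(k)}(r)|\le k!\,Mk^{-k}\le M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Since $F_j(x,\cdot)$ is even, $\Gamma(\hat\theta)\le\Gamma(\theta)\le2Z$. Put $e=\hat\theta-\theta\in\T^d$. For all $j\le J$, $x\in\mathcal X$ and $s\in\T^d$ with $|s|_\infty\le T/4$, we obtain
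\[
|F_j(x,e+s)-F_j(x,e-s)|\le4Z\eta_j.
\]
Take $s=(i+1)e$ and use evenness again. The function $g(r)=F_j(x,re)$ then satisfies
\[
|g(i+2)-g(i)|\le4Z\eta_j\qquad\text{for all integers }i\ge0\text{ with }i+1\le\tfrac18\log^2T,
\]
because $|e|_\infty\le2T/\log^2T$. For large $T$, Lemma \ref{l:period} therefore applies with any $k\le C\log T$.

On $\Ssm$ we choose $k=2j+1$. Proposition \ref{p:lag} gives
\[
|F_j(x,e)-F_j(x,0)|\le C2^{-j}\eps+C(j+1)2^{-\gamma j}Z\eps.
\]
Moreover $|\hat F_j(x,\hat\theta)-F_j(x,e)|\le Z\eta_j$ and $\sum_jF_j(x,0)=\K_{h^{(0)}}*\pi(x)$. Summing over $j$ and using \eqref{eq:bias}, we find
\[
\sup_{x\in\mathcal X}|\hat\pi(x)-\pi(x)|\le C(1+Z)\eps.
\]
On $\Srev$ we choose $k$ of order $\log T$ such that $2^{1-k}M\le\eps/(J+1)$. The bound becomes $C(1+Z\log T)\eps$. In both cases Proposition \ref{p:noise} concludes the proof.
\end{proof}

\section{Proof of main results, lower bound and identifiability}\label{s:lower}
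\subsection{Proof of Theorem \ref{t:lower}}
\begin{proof}
We compare a model with independent components to a perturbed model whose offset is drawn at random.

\emph{Step 1: the two models.} Let $\PP_0$ be the law of the Langevin diffusion with density $\pi_0(y)\propto\exp(-\sum_lV_0(y_l))$, where $V_0(z)=\sqrt{1+z^2}$. Its drift satisfies $\langle y,b(y)\rangle\le-|y|/(2\sqrt2)$ for $|y|\ge1$. It therefore meets all the inequalities defining $\Ssm$ with room to spare.

Write $h=h^{(0)}$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $\delta\in(0,1)$ be a small constant, to be chosen last. The constants $C$ below do not depend on it. We define a second stationary law $\PP_1$, with invariant density $\pi_1$.

\smallskip
$\bullet$ \emph{Case I: $\eps=\eps_{\mathrm I}$.} We use a perturbation with a logarithmic profile in the first two variables, in the spirit of \cite{AGcont}. Let $\ell$ be the number of integers $i\ge0$ with $2^ih_2\le h_3$, so that $\ell\ge c(\log T)^\iota$. Put
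\[
\chi(y_1,y_2)=\frac1\ell\sum_{i=0}^{\ell-1}\psi\Big(\frac{|(y_1,y_2)|}{2^ih_2}\Big),\qquad
\phi(x+y)=\delta\eps\,\chi(y_1,y_2)\prod_{l\ge3}\psi(y_l/h_l).
\]
Let $\PP_1$ be the Langevin diffusion with $\pi_1\propto e^{2\phi}\pi_0$. The gradients of the terms of $\chi$ live on disjoint annuli, so $\|\nabla\chi\|_2^2\le C/\ell$. Also $\|\chi\|_2\le Ch_3/\ell$. Consequently
\begin{equation}\label{eq:energy}
\pi_0(|\nabla\phi|^2)\le\frac{C\delta^2\eps^2}\ell\prod_{l\ge3}h_l\le C\delta^2\,\frac{\log T}T.
\end{equation}

$\bullet$ \emph{Case II: $\eps=\eps_{\mathrm{II}}>\eps_{\mathrm I}$.} Put
\[
\zeta(x+y)=\delta\eps\,y_1\prod_l\psi(y_l/h_l),\qquad\Psi(y)=y+\zeta(y)e_1.
\]
For large $T$ the map $\Psi$ is a diffeomorphism. Let $\PP_1$ be the law of $(\Psi^{-1}(X_t))_t$ under $\PP_0$. This is a reversible diffusion with $a=(D\Psi)^{-1}$ and $\pi_1=(1+\partial_1\zeta)\,\pi_0\circ\Psi$. Since $\eps^2\prod_{l\ge3}h_l\ge\log T/T$ and $\beta_1\ge2$, we have
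\begin{equation}\label{eq:caseII}
\eps^2\prod_lh_l=\frac{\Delta\log T}T,\qquad\Delta\ge h_1h_2\ge h_1^2\ge\eps.
\end{equation}

In both cases, for every multi-index $k$, the derivatives $\partial^k$ of $a-\mathbb I_d$ and of $\log(\pi_1/\pi_0)$ are bounded by $C_k\delta\eps\prod_lh_l^{-k_l}$. Their anisotropic H\"older norms are therefore $O(\delta)$. As $\eps\le h_1^2$, the drift $\frac12(\dv\tilde a+\tilde a\nabla\log\pi_1)$ differs from that of $\PP_0$ by $O(\delta)$ in $\mathcal C^1$ norm. Hence the second model lies in $\Ssm$ for small $\delta$. Moreover, for large $T$,
\begin{equation}\label{eq:sep}
\pi_1(x)-\pi_0(x)\ge c\,\delta\eps.
\end{equation}

\emph{Step 2: likelihood ratios at different offsets.} In Case I we work with continuous paths, which can only add information. In Case II we work with paths indexed by $\T$. Let $\Lambda_t$ be the likelihood ratio of $\PP_1$ to $\PP_0$ on $(0,t]$, conditionally on $X_0$. Write $U=(X^2,\dots,X^d)$ and $(S_\vartheta X)_t=(X^1_{t+\vartheta},U_t)$. Every shift $S_\vartheta$ preserves $\PP_0$. The next lemma, proved in the appendix, says that differently shifted likelihood ratios are almost uncorrelated.

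\begin{lemma}\label{l:orth}
There is $c_0\in(0,1)$, independent of $\delta$, such that the following holds for large $T$. If $B,\vartheta\in\T$ satisfy $1\le B\le T^{c_0}$ and $|\vartheta|\ge\max(2\Delta,T^{-c_0})$, then
\[
\E_0[(\Lambda_B-1)^2]\le C\delta^2B\,\frac{\log T}T,\qquad
\big|\E_0[(\Lambda_B-1)(\Lambda_B\circ S_\vartheta-1)]\big|\le BT^{-1-c_0}.
\]
\end{lemma}

\emph{Step 3: the mixture.} Let $c_1=\min(c_0,\kappa)/4$. Let $\tau$, $G$ and $B$ be the smallest elements of $\T$ that are at least $\max(2\Delta,T^{-2c_1})$, $T^{2c_1}$ and $T^{3c_1}$ respectively. Put $\mathcal G=\{i\tau:i\in\mathbb N,\ 1\le i\le T^{c_1}\}$. For large $T$, $\max\mathcal G\le\min(\Theta,G/2)$.

Let $n=\lceil2T/(B+G)\rceil$, so that $nB\le3T$. Let $\bar\Lambda$ be the likelihood ratio of $\PP_1$ to $\PP_0$ on $[0,n(B+G)]$. Under the second model with offset $\vartheta e_1$, $\vartheta\in\mathcal G$, the data are distributed as the restriction to $\T\cap[0,T]$ of a path with law $(\bar\Lambda\circ S_{-\vartheta})\,\PP_0$. We claim that
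\begin{equation}\label{eq:mixture}
\frac1{|\mathcal G|}\sum_{\vartheta\in\mathcal G}\bar\Lambda\circ S_{-\vartheta}\longrightarrow1\quad\text{in }L^1(\PP_0).
\end{equation}
All models in this mixture have invariant density $\pi_1$. The theorem then follows from \eqref{eq:sep} by Le Cam's two-hypothesis argument.

To prove \eqref{eq:mixture}, cut $[0,n(B+G)]$ into alternating blocks of lengths $B$ and $G$. By the Markov property, $\bar\Lambda$ is the product of $(\pi_1/\pi_0)(X_0)$ and of one conditional likelihood ratio per block. Let $\tilde\Lambda$ be the product over the blocks of length $B$ only. It is again a probability density. Bounding each conditional Kullback divergence by the $\chi^2$ divergence, we get
\[
\E_0\big[\bar\Lambda\log(\bar\Lambda/\tilde\Lambda)\big]\le C\eps+2n\,\E_0[(\Lambda_G-1)^2]\le C\eps+C\frac GB\log T\longrightarrow0.
\]
By Pinsker's inequality we may replace $\bar\Lambda$ by $\tilde\Lambda$ in \eqref{eq:mixture}.

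To each block of length $B$, associate the vector of its likelihood ratios composed with $S_{-\vartheta}$, $\vartheta\in\mathcal G$. These $n$ vectors depend on time intervals at mutual distance at least $G/2$. By (M), their joint law is within $o(1)$ of that of independent copies. For independent copies, the average in \eqref{eq:mixture} has mean $1$. By Lemma \ref{l:orth}, its second moment is at most
\[
|\mathcal G|^{-1}\exp(3C\delta^2\log T)+\exp(3T^{-c_0}).
\]
This tends to $1$ once $3C\delta^2<c_1$. The actual average therefore tends to $1$ in $\PP_0$-probability. It is non-negative with mean $1$, so it also converges in $L^1$.
\end{proof}

\subsection{Proof of Proposition \ref{p:ident}}
\begin{proof}
1) Suppose that two reversible models $(X,\theta)$ and $(X',\theta')$ give the same law, and put $e=\theta-\theta'$. For bounded $f_l$, let $F(s)=\E\prod_lf_l(X^l_{s_l})$, and define $F'$ in the same way from $X'$. Both functions are even, and $F'(s)=F(e+s)$ on $\T^d$. Hence $g(r)=F(re)$ satisfies $g(i+2)=g(i)$ for all integers $i\ge0$.

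By \eqref{eq:chain} and the spectral theorem, $g$ satisfies \eqref{eq:analytic} with some finite $M$. Lemma \ref{l:period} with $\eta=0$ and $k\to\infty$ gives $F'(0)=g(1)=g(0)=F(0)$. Therefore $\pi'=\pi$.

\smallskip
2) Let $X^3,\dots,X^d$ be standard Ornstein--Uhlenbeck processes, independent of each other and of
\[
dX^1_t=(-X^1_t+\alpha X^2_t)\,dt+\sigma\,dW^1_t+\omega\,dW^2_t,\qquad dX^2_t=-X^2_t\,dt+dW^2_t.
\]
Put $\rho=e^{-\Delta}$, $u_i=X^1_{i\Delta}$ and $v_i=X^2_{i\Delta}$. Writing $z=\Delta-t$, we have
\[
u_1=\rho u_0+\alpha\rho\Delta v_0+\int_0^\Delta e^{-z}\big(\sigma\,dW^1_t+(\omega+\alpha z)\,dW^2_t\big),\qquad
v_1=\rho v_0+\int_0^\Delta e^{-z}\,dW^2_t.
\]
Let $\mu$ and $\varsigma^2$ be the mean and variance of the probability density proportional to $e^{-2z}$ on $[0,\Delta]$. Regressing the first innovation on the second gives
\[
u_{i+1}=\rho u_i+\alpha\rho\Delta v_i+(\omega+\alpha\mu)(v_{i+1}-\rho v_i)+\xi_{i+1}.
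\]
The $\xi_i$ are i.i.d.\ centred Gaussian, independent of $(v_i)$, with variance $\frac12(1-\rho^2)(\sigma^2+\alpha^2\varsigma^2)$. Consider the two choices
\[
(\alpha,\omega,\sigma^2)=\big(\rho,\ \rho(\Delta-\mu),\ 1+(1-\rho^2)\varsigma^2\big)
\quad\text{and}\quad(\alpha,\omega,\sigma^2)=(1,-\mu,1).
\]
They satisfy the assumptions uniformly in $\Delta$ and give $\xi_i$ the same variance. The recursions become
\[
u_{i+1}=\rho u_i+\rho\Delta v_{i+1}+\xi_{i+1}\quad\text{and}\quad u'_{i+1}=\rho u'_i+\rho\Delta v_i+\xi'_{i+1}.
\]
Thus the stationary sequences $(u_i,v_i)_i$ and $(u'_{i+1},v_i)_i$ have the same law.

The two invariant laws are centred Gaussian with the same marginal variances. The first has covariance $\operatorname{Cov}(u_0,v_0)=\Delta/(4\sinh\Delta)\ge1/5$. The second has covariance $\operatorname{Cov}(u_{-1},v_0)=\rho\operatorname{Cov}(u_0,v_0)$. The determinants of the two covariance matrices are bounded and differ by at least $c\Delta$. Hence $|\pi(0)-\pi'(0)|\ge c\Delta$.
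\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{l:complex}}
\begin{proof}
\emph{Step 1: bounds on $L^2(\pi)$.} Let $\mathcal B_\lambda=\lambda m-(2\pi)^{-1}\dv(\pi A\nabla\,\cdot)$, acting from $H^1(\pi)$ to its dual. For $|\arg\lambda|\le135^\circ$,
\[
\Big|\lambda\int m|u|^2\pi+\frac12\int(A\nabla u\cdot\nabla\bar u)\,\pi\Big|\ge c\Big(|\lambda|\int|u|^2\pi+\int|\nabla u|^2\pi\Big).
\]
This is clear at $(m,A)=(1,\tilde a)$, and it persists on $\mathcal U$ if $\delta_0$ is small. By the Lax--Milgram lemma, $(\lambda-L_{m,A})^{-1}=\mathcal B_\lambda^{-1}m$ exists on $L^2(\pi)$, has norm at most $C/|\lambda|$, and is holomorphic in $(m,A)$. So $L_{m,A}$ generates an analytic semigroup, with
\begin{equation}\label{eq:L2}
\sup_{t\ge0}\|Q_t\|_{L^2(\pi)\to L^2(\pi)}\le C.
\end{equation}
The contour integral defining $Q_t$ shows that $Q_t$, and hence $\Phi$, is holomorphic in $(m,A)$.

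\emph{Step 2: a kernel bound.} Let $\tilde Q_t=\pi^{1/2}Q_t\pi^{-1/2}$, acting on $L^2(dy)$. We claim that its kernel satisfies
\begin{equation}\label{eq:kernel}
|\tilde Q_t(y,z)|\le C\prod_lt^{-1/2}e^{-|y_l-z_l|/\sqrt t},\qquad0<t\le1.
\end{equation}

We start from Agmon's resolvent estimate (see \cite[Section 3.1]{Lunardi}). Let $1<p<\infty$. There are $\lambda_0$ and $C$, depending only on $p$, $d$ and the constants in A1, such that for $\operatorname{Re}\lambda\ge\lambda_0$ the operator $\mathcal A^0=\lambda-\frac12\dv(\tilde a\nabla\,\cdot)$ is a bijection from $W^{2,p}$ to $L^p$, and
\[
|\lambda|\,\|u\|_p+|\lambda|^{1/2}\|\nabla u\|_p+\|\nabla^2u\|_p\le C\|\mathcal A^0u\|_p.
\]
Give $W^{1,p}$ the norm $|\lambda|^{1/2}\|u\|_p+\|\nabla u\|_p$, and let $W^{-1,p}$ be the dual of $W^{1,p'}$. Since $\mathcal A^0$ is its own transpose, duality and interpolation show that $(\mathcal A^0)^{-1}:W^{-1,p}\to W^{1,p}$ has norm at most $C$. These inverses agree on intersections of the spaces.

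We now use Davies' method of exponential weights. Let $\varphi$ be bounded with $|\nabla\varphi|\le\sqrt{d/t}$, and let $\operatorname{Re}\lambda=\lambda_0/t$. Then
\[
\mathcal A:=e^\varphi\pi^{1/2}\,\mathcal B_\lambda\,\pi^{-1/2}e^{-\varphi}=\lambda m-\tfrac12(\nabla+g_-)\cdot A(\nabla+g_+),\qquad g_\pm=\pm\tfrac12\nabla V-\nabla\varphi.
\]
As $|g_\pm|\le C/\sqrt t$, the norm of $\mathcal A-\mathcal A^0:W^{1,p}\to W^{-1,p}$ is at most $C(\delta_0+\lambda_0^{-1/2})$. Take $\delta_0$ small and $\lambda_0$ large. A Neumann series then bounds $\mathcal A^{-1}:W^{-1,p}\to W^{1,p}$ by $C$, consistently for $p=2$ and for the finitely many exponents used next.

Let $k=d+1$. Define $1/q_i=1-i/k$ for $0\le i\le k$, and $1/p_i=\frac12(1/q_{i-1}+1/q_i)$ for $1\le i\le k$. By scaling, the Sobolev embeddings $L^{q_{i-1}}\subset W^{-1,p_i}$ and $W^{1,p_i}\subset L^{q_i}$ each have norm at most $C|\lambda|^{-1/2+d/(4k)}$. Composing the $k$ steps gives
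\[
\|(\mathcal A^{-1}m)^k\|_{L^1\to L^\infty}\le C|\lambda|^{-k+d/2}.
\]
Up to a constant depending only on $k$, the operator $Q_t$ equals
\[
t^{1-k}\int_{\operatorname{Re}\lambda=\lambda_0/t}e^{\lambda t}(\lambda-L_{m,A})^{-k}\,d\lambda.
\]
Since $k-d/2>1$, it follows that $\|e^\varphi\tilde Q_te^{-\varphi}\|_{L^1\to L^\infty}\le Ct^{-d/2}$. Taking $\varphi=\min(|\cdot-z_0|_1/\sqrt t,N)$, with $z_0\in\mathbb Q^d$ and $N\in\mathbb N$, yields \eqref{eq:kernel} almost everywhere.

\emph{Step 3: the product.} We have
\[
\Phi=\int m\sqrt\pi\;\big(\tilde Q_{1/2}f_1\tilde Q_{t_1}\cdots f_d\tilde Q_{1/2}\sqrt\pi\big)\,dy,\qquad\|\sqrt\pi\|_2=1.
\]
Whenever $t_i>1$, write $\tilde Q_{t_i}=\tilde Q_{1/2}\tilde Q_{t_i-1}\tilde Q_{1/2}$ and bound the middle factor by \eqref{eq:L2}. What remains is a product of groups $\tilde Q_{1/2}f_i\tilde Q_{t_i}\cdots f_{i'}\tilde Q_{1/2}$ in which all times are at most $1$.

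By \eqref{eq:kernel}, the kernel of such a group is dominated by $C$ times a tensor product of $d$ one-dimensional operators. For $l\notin[i,i']$, the $l$-th operator is convolution with a probability density, and has norm at most $1$ on $L^2(\R)$. For $l\in[i,i']$, it has the form $u\mapsto\mu_1*(|f_l|\,(\mu_2*u))$. Here $\mu_1$ and $\mu_2$ are probability densities, and they are bounded by $C$ because each contains a convolution factor of time $1/2$. The norm of this operator is at most $\|\mu_1\|_2\|f_l\|_1\|\mu_2\|_2\le C\|f_l\|_1$. Multiplying over the groups proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{l:orth}}
\begin{proof}
Take $c_0$ so small that $B\eps\le\eps^{1/2}$ and $h_dT^{c_0}\le h_d^{1/2}$. In each case we find a decomposition $\Lambda_B-1=N+R$ such that, for large $T$,
\begin{equation}\label{eq:NR}
\E_0[N^2]\le C\delta^2B\,\frac{\log T}T,\qquad\E_0[R^2]+\big|\E_0[N\cdot N\circ S_\vartheta]\big|\le BT^{-1-c}.
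\end{equation}
The lemma then follows from the Cauchy--Schwarz inequality, after decreasing $c_0$. Below, $q$ is a large integer and $q'$ is its conjugate exponent. We also use a consequence of \eqref{eq:gauss}: from any starting point, a component lies at time $t$ in a given interval of length $2h_d$ with probability at most
\begin{equation}\label{eq:return}
Ch_d/\sqrt{t\wedge1}.
\end{equation}

$\bullet$ \emph{Case I.} By Girsanov's theorem, $\Lambda_B=1+\int_0^B\Lambda_t\nabla\phi(X_t)\cdot dW_t$. Let $L_0$ be the generator under $\PP_0$, and put $N=-\int_0^BL_0\phi(X_t)\,dt$. It\^o's formula gives
\begin{align*}
N&=\int_0^B\nabla\phi(X_t)\cdot dW_t-\phi(X_B)+\phi(X_0),\\
R&=\int_0^B(\Lambda_t-1)\nabla\phi(X_t)\cdot dW_t+\phi(X_B)-\phi(X_0).
\end{align*}
The function $\phi$ is supported in a cube of side $2h_d$, so Poincar\'e's inequality gives $\pi_0(\phi^2)\le Ch_d^2\,\pi_0(|\nabla\phi|^2)$. With \eqref{eq:energy}, this bounds $\E_0[N^2]$ and the boundary terms of $R$.

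Next, $\|\nabla\phi\|_\infty^2\le C\eps^2/h_1^2\le C\eps$. Hence $\E_0[\Lambda_t^{2q}]\le C_q$ for $t\le B$, and Burkholder's inequality gives $\|\Lambda_t-1\|_{2q}^2\le C_qB\eps$. By H\"older's inequality and \eqref{eq:energy}, the stochastic integral in $R$ has second moment at most
\[
C_qB^2\eps\,\pi_0(|\nabla\phi|^{2q'})^{1/q'}\le C_qB\eps^{1/2}(\log T/T)^{1/q'}.
\]
This is at most $BT^{-1-c}$ if $q$ is large.

For the cross term, write $L_0=L^{(1)}+L^{(2)}$, where $L^{(1)}$ and $L^{(2)}$ are the generators of $X^1$ and $U$. Let $P^{(1)}$ and $P^{(2)}$ be their semigroups, and let $\sigma(d\lambda,d\mu)$ be the joint spectral measure of $\phi$ for $(-L^{(1)},-L^{(2)})$. Independence and reversibility give
\begin{align*}
0\le\E_0[N\cdot N\circ S_\vartheta]&\le B\int(\lambda+\mu)^2\int_\R e^{-\lambda|u+\vartheta|-\mu|u|}\,du\,d\sigma\\
&\le8B\int(\lambda+\mu)\big(e^{-\lambda|\vartheta|/2}+e^{-\mu|\vartheta|/2}\big)\,d\sigma,
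\end{align*}
because the inner integral is at most $4e^{-(\lambda\wedge\mu)|\vartheta|/2}/(\lambda\vee\mu)$. The terms $\lambda e^{-\lambda|\vartheta|/2}$ and $\mu e^{-\mu|\vartheta|/2}$ each integrate to at most $\pi_0(\phi^2)/|\vartheta|$.

For the two mixed terms, recall that a symmetric Markov kernel $P$ and a function $f$ supported in a set $H$ satisfy $\langle f,Pf\rangle\le\|f\|^2\sup_yP(y,H)$. By \eqref{eq:return},
\[
\int\lambda e^{-\mu|\vartheta|/2}\,d\sigma=\tfrac12\big\langle\partial_1\phi,P^{(2)}_{|\vartheta|/2}\partial_1\phi\big\rangle_{L^2(\pi_0)}\le\frac{Ch_d}{\sqrt{|\vartheta|\wedge1}}\,\pi_0(|\nabla\phi|^2).
\]
The term $\mu e^{-\lambda|\vartheta|/2}$ is treated in the same way, with $P^{(1)}$ and $\partial_l\phi$ for $l\ge2$. Altogether the cross term is at most $CBh_dT^{c_0}\log T/T$, which proves \eqref{eq:NR}.

\smallskip
$\bullet$ \emph{Case II.} Let $p^0$ be the transition density of $X^1$ at time $\Delta$ under $\PP_0$. Then $\Lambda_B=\prod_{i=1}^{B/\Delta}(1+\xi_i)$, where, with $y=X_{(i-1)\Delta}$ and $z=X_{i\Delta}$,
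\[
1+\xi_i=\frac{p^0\big(y_1+\zeta(y),\,z_1+\zeta(z)\big)}{p^0(y_1,z_1)}\,\big(1+\partial_1\zeta(z)\big).
\]
Condition on the whole path of $U$. The change of variable $z_1\mapsto z_1+\zeta(z)$ shows that the $\xi_i$ are martingale differences in the filtration of $X^1$.

By Girsanov's theorem, $p^0(u,u')$ is the Brownian transition density multiplied by
\[
e^{(V_0(u)-V_0(u'))/2}\;\E\exp\int_0^\Delta\big(\tfrac14V_0''-\tfrac18V_0'^2\big)\Big(u+\tfrac t\Delta(u'-u)+\mathfrak b_t\Big)\,dt,
\]
where $\mathfrak b$ is a Brownian bridge on $[0,\Delta]$. The derivatives of $V_0$ are bounded, so $|\nabla\log p^0(u,u')|\le C(1+|u-u'|/\Delta)$. By \eqref{eq:caseII}, $|\zeta|\le\delta\eps\sqrt\Delta$. Put $H=\prod_l[x_l-h_l,x_l+h_l]$ and $w_i=|z_1-y_1|/\sqrt\Delta$. For large $T$ we obtain
\begin{equation}\label{eq:xi}
|\xi_i|\le C\delta\eps\,e^{w_i}\big(1_H(y)+1_H(z)\big).
\end{equation}
All exponential moments of $w_i$ are bounded given $y$, and also given $z$ by reversibility. Hence, for $k\ge1$,
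\[
\E_0|\xi_i|^k\le C_k(\delta\eps)^k\prod_lh_l,\qquad\E_0\big[|\xi_i|^k\mid X_{(i-1)\Delta}\big]\le C_k\eps^k.
\]

Put $N=\sum_i\xi_i$ and $R=\sum_i(\Lambda_{(i-1)\Delta}-1)\xi_i$. The bound on $\E_0[N^2]$ follows from \eqref{eq:caseII}. Since $\eps^2/\Delta\le\eps$, the conditional moments give $\E_0[\Lambda_t^{2q}]\le(1+C_q\eps^2)^{B/\Delta}\le C_q$ for $t\le B$. Burkholder's inequality again gives $\|\Lambda_t-1\|_{2q}^2\le C_qB\eps$. By orthogonality and H\"older's inequality,
\[
\E_0[R^2]\le C_q\,\frac B\Delta\,B\eps\cdot\eps^2\Big(\prod_lh_l\Big)^{1/q'}\le C_qB\eps^{1/2}\,\frac{\log T}T\Big(\prod_lh_l\Big)^{-1/q}.
\]
This is at most $BT^{-1-c}$ if $q$ is large.

Finally, by the conditional martingale property, $\E_0[\xi_{i'}\cdot\xi_i\circ S_\vartheta]=0$ unless both factors involve the same step of $X^1$, that is, unless $i'=i+\vartheta/\Delta$. There are at most $B/\Delta$ such pairs. In each of them, the two factors involve $U$ at times at least $|\vartheta|-\Delta\ge|\vartheta|/2$ apart. By \eqref{eq:xi}, \eqref{eq:return} and the independence of $X^1$ and $U$,
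\[
\big|\E_0[N\cdot N\circ S_\vartheta]\big|\le C\,\frac B\Delta\,\eps^2\Big(\prod_lh_l\Big)\frac{h_d}{\sqrt{|\vartheta|\wedge1}}\le CBh_d^{1/2}\,\frac{\log T}T.
\]
This proves \eqref{eq:NR} in Case II.
\end{proof}

\end{document}
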